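# An Elementary Proof of the Asymptotic Normality of Xiang's Conditional Quantile Estimator

Claude

*Autonomous unpublished manuscript*

Given an i.i.d. sample from the law of $(X,Y)$, Xiang (1996) estimated a quantile of $Y$ given $X=x_0$ by smoothing the inverse of a kernel conditional distribution function. He derived its asymptotic normality from a strong approximation by Brownian bridges. Under a subset of his smoothness, kernel and bandwidth assumptions, we prove the same theorem with Chebyshev's inequality and Lindeberg's theorem as the only probabilistic tools. Kernels of higher order, which change sign, are covered. With classical exponential bounds and, as in his paper, a kernel of bounded variation, the argument also gives his law of the iterated logarithm.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ of real random variables. Fix $0<p<1$ and a point $x_0$. The quantity to be estimated is

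$$\xi=\inf\{y:P(Y\le y\mid X=x_0)\ge p\}.\tag{1.1}$$

Limit theorems for estimators of $\xi$ were obtained by Stute [14], Bhattacharya and Gangopadhyay [3], and Mehra, Rao, and Upadrasta [10]. Xiang [16] adapted Parzen's smoothed quantile [12] to this problem and established asymptotic normality and a law of the iterated logarithm (LIL). His proof of normality uses a strong approximation and a uniform LIL for the conditional empirical process, based on Horváth and Yandell [8], together with Lévy's modulus of continuity.

Denote the distribution functions of $(Y,X)$ and $X$ by $F(y,x)$ and $G(x)$. We work in the model of [16]: the derivatives $H=\partial F/\partial x$, $f=\partial H/\partial y$ and $g=G'$ exist, and $M(y)=H(y,x_0)/g(x_0)$ is the conditional distribution function in (1.1). In particular, $M$ is continuous and $M(\xi)=p$. For a kernel $K$ and a bandwidth $h_n$, put

$$\hat H_n(y)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x_0-X_i}{h_n}\Big)I(Y_i\le y),\qquad \hat g_n=\hat H_n(\infty),\qquad \hat M_n=\hat H_n/\hat g_n.\tag{1.2}$$

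With $\hat M_n^{-1}(t)=\inf\{y:\hat M_n(y)\ge t\}$, a second kernel $w$ and a second bandwidth $a_n$, Xiang's estimator is

$$\hat\xi_n=\int\hat M_n^{-1}(p+a_nu)\,w(u)\,du.\tag{1.3}$$

Its value when $\hat g_n=0$ is immaterial.

The familiar short proofs for quantiles rest on the equivalence of $\hat M_n^{-1}(t)\le y$ and $\hat M_n(y)\ge t$; see Ghosh [5] and, for a recent conditional version, Merai [11]. They do not apply directly to (1.3), which involves a whole interval of levels $t$. Moreover, a kernel of order greater than two takes negative values, so $\hat M_n$ need not be monotone and the equivalence fails. The standard ways of treating an interval of levels are heavier. One is a functional limit theorem followed by the delta method (see [14] and [15, Chapter 21]). Another is a uniform Bahadur representation, proved by exponential or entropy inequalities, as in the work of Guerre and Sabbah [6] on local polynomial estimators.

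We replace these tools by one inequality, which places $\hat H_n$ between two parabolas on a fixed neighborhood of $\xi$. It is proved by adding Chebyshev bounds over a grid, and the sum telescopes. Evaluating the inequality where $\hat M_n$ crosses a level gives both the rate of convergence and the linear approximation, at all the required levels at once.

The ingredients have precedents. Monotone interpolation on a grid is Bahadur's device [2], and Ghosh [5] showed that second moments suffice for a representation in probability at a single level. A bound of the form "constant plus quadratic" occurs in Kim and Pollard [9, Lemma 4.1], where it is derived from a maximal inequality and used to obtain rates. Our observation is that here such a bound follows from Chebyshev's inequality and suffices for the entire linearization.

The theorems are stated in Section 2 and proved in Section 3.

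## 2. MAIN RESULTS

We assume that

$$g_0=g(x_0)>0,\qquad f_0=f(\xi,x_0)>0,\tag{2.1}$$

and that, for an integer $m\ge2$,

$$g^{(m)}\text{ is continuous near }x_0,\qquad \partial_x^mH\text{ and }\partial_y^2H\text{ are continuous near }(\xi,x_0).\tag{2.2}$$

Both kernels vanish outside $[-1,1]$. The kernel $K$ is continuous and symmetric, with

$$\int K(u)\,du=1,\qquad\int u^jK(u)\,du=0\quad(1\le j<m),\qquad\int u^mK(u)\,du=\sigma_m.\tag{2.3}$$

The kernel $w$ is integrable, with

$$\int w(u)\,du=1,\qquad\int u\,w(u)\,du=0.\tag{2.4}$$

Either kernel may change sign. Set

$$\Delta=\frac{\sigma_m}{m!\,f_0}\big\{p\,g^{(m)}(x_0)-\partial_x^mH(\xi,x_0)\big\},\qquad\sigma^2=\frac{p(1-p)g_0}{f_0^2}\int K^2(u)\,du.$$

The two terms of $\Delta$ are the constants $\beta_1$ and $\beta_2$ of [16].

**Theorem 2.1.** *Suppose that the above assumptions hold, $h_n=n^{-1/(2m+1)}$, and $a_n=o(n^{-m/(4m+2)})$. Then*

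$$n^{m/(2m+1)}(\hat\xi_n-\xi)\longrightarrow N(\Delta,\sigma^2)\quad\text{in distribution.}$$

**Remark 2.1.** All our assumptions are made in [16], where (2.4) holds because $w$ is symmetric. Thus Theorem 2.1 contains Theorem 2.1 of [16]. We do not need the lower bound on $a_n$, the Lipschitz condition on $w$, the bounded variation of $K$, or the Hölder condition (2.10) imposed there. The choice $a_n=0$ is allowed and gives the unsmoothed estimator $\hat M_n^{-1}(p)$.

The same linearization yields the LIL.

**Theorem 2.2.** *Suppose that the assumptions preceding Theorem 2.1 hold and that $K$ has bounded variation. If $h_n=(\log\log n/n)^{1/(2m+1)}$ and $a_n=o(h_n^{m/2})$, then almost surely*

$$\limsup_{n\to\infty}\frac{\hat\xi_n-\xi}{h_n^m}=\Delta+\sqrt2\,\sigma,\qquad\liminf_{n\to\infty}\frac{\hat\xi_n-\xi}{h_n^m}=\Delta-\sqrt2\,\sigma.$$

**Remark 2.2.** Since $a_n=o(n^{-m/(4m+2)})$ implies $a_n=o(h_n^{m/2})$, this contains Theorem 2.2 of [16]. The proof reduces it to an LIL for one kernel-weighted sum. Laws of that kind are known (Hall [7], Arcones [1]). For completeness we prove the one we need, by the classical blocking and chaining arguments.

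## 3. PROOFS OF THE THEOREMS

Write $h=h_n$ and $b=h^m$. Under the hypotheses of either theorem, for large $n$,

$$(nh)^{-1}\le b^2,\qquad a_n^2=o(b).$$

The letter $C$ denotes constants that depend neither on $n$ nor on the number $\varepsilon$ introduced below. How large $n$ must be may depend on $\varepsilon$.

Choose $\delta>0$ so that (2.2) holds on the rectangle $|y-\xi|\le2\delta$, $|x-x_0|\le\delta$. There $0\le H\le g\le C$ and $|\partial_y^2H|\le C$, so $f=\partial_yH$ is bounded by the mean value theorem. Hence

$$P(y<Y\le y',\ |X-x_0|\le h)\le Ch(y'-y),\qquad \xi-2\delta\le y\le y'\le\xi+2\delta.\tag{3.1}$$

Taylor's formula and (2.3) give, uniformly for $|y-\xi|\le\delta$,

$$E\hat H_n(y)=\int K(u)H(y,x_0+hu)\,du=H(y,x_0)+b\,\mu(y)+o(b),\tag{3.2}$$

where $\mu(y)=\sigma_m\partial_x^mH(y,x_0)/m!$ is continuous. The same expansion holds for $E\hat g_n$, with $g$ in place of $H$.

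Let $\hat H_n^\pm$ be defined by (1.2) with $K^\pm=\max(\pm K,0)$ in place of $K$. These two functions are nondecreasing, and $\hat H_n=\hat H_n^+-\hat H_n^-$. Finally, put

$$q_n(u)=\hat M_n^{-1}(p+a_nu)-\xi,\qquad|u|\le1.$$

We need two lemmas. The first is consistency, without a rate.

**Lemma 3.1.** *In probability, $\hat g_n\to g_0$ and $\sup_{|u|\le1}|q_n(u)|\to0$.*

*Proof.* Fix $y\in(-\infty,\infty]$, with $M(\infty)=1$. Then $E\hat H_n^\pm(y)\to g_0M(y)\int K^\pm$. Indeed, for the indicator of an interval in place of $K^\pm$ this is the differentiability of $F(y,\cdot)$ at $x_0$, and $K^\pm$ is a uniform limit of step functions on $[-1,1]$. Since $\operatorname{Var}\hat H_n^\pm(y)\le Cb^2$, the same limit holds for $\hat H_n^\pm(y)$ in probability.

The functions $\hat H_n^\pm$ are nonnegative and nondecreasing, and $M$ is a continuous distribution function. Comparison at finitely many quantiles of $M$ (Pólya's argument) therefore makes the convergence uniform in $y$. By subtraction, $\hat g_n\to g_0$ and $\sup_y|\hat M_n(y)-M(y)|\to0$ in probability.

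For $\gamma>0$, (2.1) gives $M(\xi-\gamma)<p<M(\xi+\gamma)$. So, with probability tending to one, $\hat M_n<p-a_n$ on $(-\infty,\xi-\gamma]$ and $\hat M_n(\xi+\gamma)>p+a_n$. In that case $\sup_u|q_n(u)|\le\gamma$. ∎

**Lemma 3.2.** *For $0<\varepsilon<1$ let $\rho(s)=\varepsilon b+\varepsilon^{-3}s^2$. There is a constant $C_0$, independent of $\varepsilon$, such that for each sufficiently large $n$, with probability at least $1-C_0\varepsilon$,*

$$|\hat H_n(\xi+s)-\hat H_n(\xi)-f_0s|\le C_0\,\rho(s)\quad\text{for all }|s|\le\delta.\tag{3.3}$$

*Proof.* By continuity, $|\mu(\xi+s)-\mu(\xi)|\le\varepsilon+C_\varepsilon s^2$ on $|s|\le\delta$ for some constant $C_\varepsilon$. Thus (3.2) and Taylor's formula in $y$ give, for large $n$,

$$|E\hat H_n(\xi+s)-E\hat H_n(\xi)-f_0s|\le Cs^2+b(\varepsilon+C_\varepsilon s^2)+o(b)\le C\rho(s).$$

It remains to bound, for either sign, the centered increment

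$$D(s)=\hat H_n^\pm(\xi+s)-\hat H_n^\pm(\xi)-E\{\hat H_n^\pm(\xi+s)-\hat H_n^\pm(\xi)\}.$$

By (3.1), $\operatorname{Var}D(s)\le C|s|/(nh)\le Cb^2|s|$. Take the points $s_j=j\varepsilon b$, $j\in\mathbb Z$, that lie in $[-2\delta,2\delta]$. With $\lambda=b/\varepsilon^2$ we have $\rho(s_j)=\varepsilon b(1+\lambda j^2)$, so Chebyshev's inequality gives

$$
\begin{aligned}
P\big(|D(s_j)|>\rho(s_j)\text{ for some }j\big)
&\le C\varepsilon\sum_{j\ge1}\frac{\lambda j}{(1+\lambda j^2)^2}\\
&\le C\varepsilon\sum_{j\ge1}\Big(\frac1{1+\lambda(j-1)^2}-\frac1{1+\lambda j^2}\Big)=C\varepsilon.
\end{aligned}\tag{3.4}
$$

Now let $|s|\le\delta$ and $s_j\le s\le s_{j+1}$. The function $\hat H_n^\pm$ is nondecreasing and its mean is Lipschitz by (3.1). Hence

$$D(s_j)-C\varepsilon b\le D(s)\le D(s_{j+1})+C\varepsilon b.$$

Once $b\le\varepsilon^2$, both $\rho(s_j)$ and $\rho(s_{j+1})$ are at most $3\rho(s)$. Outside the event in (3.4) we therefore have $|D(s)|\le C\rho(s)$ for all $|s|\le\delta$. ∎

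**Proof of Theorem 2.1.** The linear term will be

$$T_n=p\hat g_n-\hat H_n(\xi)=\frac1{nh}\sum_{i=1}^nW_i(h),\qquad W_i(h)=K\Big(\frac{x_0-X_i}h\Big)\{p-I(Y_i\le\xi)\}.$$

We have $EW_1(h)=O(h)$ and

$$EW_1(h)^2=h\int K^2(u)\{p^2g(x_0+hu)+(1-2p)H(\xi,x_0+hu)\}\,du.$$

Together with (3.2) and $H(\xi,x_0)=pg_0$, this gives

$$ET_n/b\to f_0\Delta,\qquad h^{-1}\operatorname{Var}W_1(h)\to f_0^2\sigma^2.\tag{3.5}$$

For the present bandwidth, $T_n/b=(nh)^{-1/2}\sum_iW_i(h)$. The $W_i(h)$ are uniformly bounded and $nh\to\infty$, so Lindeberg's theorem shows that $T_n/(f_0b)\to N(\Delta,\sigma^2)$ in distribution.

Fix $\varepsilon$, and choose $0<\gamma<\delta$ with $C_0\varepsilon^{-3}\gamma\le f_0/2$. Let $A_n$ be the event that (3.3) holds, $0<\hat g_n\le2g_0$, and $\sup_u|q_n(u)|\le\gamma$. By the lemmas, $P(A_n)\ge1-C_0\varepsilon-o(1)$.

Work on $A_n$ and write $q=q_n(u)$. The right-continuous step function $\hat M_n$ first reaches the level $p+a_nu$ at $\xi+q$. Whether or not it is monotone, therefore,

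$$\hat H_n\big((\xi+q)-\big)\le(p+a_nu)\hat g_n\le\hat H_n(\xi+q).$$

Subtract $\hat H_n(\xi)$ and apply (3.3), which passes to left limits because $\rho$ is continuous. The result is

$$|f_0q-T_n-a_nu\hat g_n|\le C_0(\varepsilon b+\varepsilon^{-3}q^2).\tag{3.6}$$

Since $C_0\varepsilon^{-3}q^2\le f_0|q|/2$, this implies $|q|\le C(|T_n|+a_n+b)$. Insert that bound on the right of (3.6) and integrate against $w$. By (2.4) the term $a_nu\hat g_n$ integrates to zero, and so

$$|f_0(\hat\xi_n-\xi)-T_n|\le C\varepsilon b+C\varepsilon^{-3}(T_n^2+a_n^2+b^2)\quad\text{on }A_n.\tag{3.7}$$

The last term is $o_P(b)$, because $T_n=O_P(b)$ and $a_n^2=o(b)$. As $\varepsilon$ is arbitrary, $\hat\xi_n-\xi=T_n/f_0+o_P(b)$, which proves the theorem. ∎

**Proof of Theorem 2.2.** We use two classical bounds for a sum $U$ of independent centered variables, each bounded in absolute value by $B$, with $V=\operatorname{Var}U$. Bernstein's inequality [4, Theorem 2.10] gives

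$$P\big(|U|>\sqrt{2Vt}+Bt\big)\le2e^{-t},\qquad t>0.\tag{3.8}$$

Kolmogorov's exponential bounds [13, Theorem 5.2.2] give, along any sequence of such sums with $B$ fixed, $t\to\infty$ and $t/V\to0$,

$$\log P\big(U>\sqrt{2Vt}\big)\sim-t.\tag{3.9}$$

We first show that, for fixed $\varepsilon$, almost surely $A_n$ occurs for all large $n$. Apply (3.8) with $t=3\log n$ and $B=Cb^2$, and then the Borel–Cantelli lemma. For fixed $y$ this gives $\hat H_n^\pm(y)-E\hat H_n^\pm(y)\to0$ a.s., so the proof of Lemma 3.1 yields almost sure convergence. Applied at the $O(n)$ points $s_j$, it shows that almost surely, for all large $n$ and all $j$,

$$|D(s_j)|\le C\big(b\sqrt{|s_j|\log n}+b^2\log n\big)\le\rho(s_j).$$

The last inequality holds because $b^{1/2}\log n\to0$, $\rho(s)\ge\varepsilon b$, and

$$\rho(s)\ge(\varepsilon b)^{3/4}(\varepsilon^{-3}s^2)^{1/4}=b^{3/4}|s|^{1/2}.$$

As in Lemma 3.2, these bounds on the grid imply (3.3). Thus $A_n$, and with it (3.7), holds for all large $n$ almost surely.

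Now put

$$S_n=\sum_{i=1}^n\{W_i(h_n)-EW_i(h_n)\},\qquad c_n=f_0\sigma(2nh_n\log\log n)^{1/2}.$$

By (3.5), which holds for this bandwidth too, $T_n/(f_0b)=\Delta+\sqrt2\,\sigma S_n/c_n+o(1)$. It suffices to prove

$$\limsup_{n\to\infty}\,(\pm S_n/c_n)=1\quad\text{a.s.}\tag{3.10}$$

Indeed, then $T_n=O(b)$ a.s., and letting $\varepsilon\to0$ along a sequence in (3.7) gives $\hat\xi_n-\xi=T_n/f_0+o(b)$ a.s. We treat the plus sign in (3.10); the same argument applies to $-W_i$.

For the lower bound, let $n_k=k^{2k}$ and write $S_{n_k}=U_k+U_k'$, where $U_k$ collects the terms with $i>n_{k-1}$. Since $n_{k-1}/n_k\le k^{-2}$, Chebyshev's inequality and the Borel–Cantelli lemma give $U_k'/c_{n_k}\to0$ a.s. The $U_k$ are independent, and (3.5) and (3.9) give $P(U_k>\theta c_{n_k})=k^{-\theta^2+o(1)}$. For $0<\theta<1$ these probabilities have infinite sum. Hence $\limsup S_n/c_n\ge1$ a.s.

For the upper bound, note that Fubini's theorem and the bounded variation of $K$ give, for small $h$ and $h'$,

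$$E\{W_1(h)-W_1(h')\}^2\le C\int|K(x/h)-K(x/h')|\,dx\le C|h-h'|\int|u|\,|dK(u)|.$$

If $N$ is large and $N\le n\le n'\le2N$, then $|h_n-h_{n'}|\le Ch_N(n'-n)/N$. Treating the indices $i\le n$ and $n<i\le n'$ separately, we see that $S_{n'}-S_n$ is a sum of independent, centered, uniformly bounded variables, with

$$\operatorname{Var}(S_{n'}-S_n)\le C(n'-n)h_N.\tag{3.11}$$

Take $N=2^k$. For $1\le j\le k$, divide $[N,2N]$ into $2^j$ equal intervals, said to be of level $j$. By (3.11) and (3.8) with $t=2j\log k$, the increment of $S$ over every interval of every level $j$ is at most

$$C(j2^{-j})^{1/2}c_N+Ck\log k$$

in absolute value, outside an event of probability at most $2\sum_{j\ge1}(2/k^2)^j=O(k^{-2})$. Almost surely, these bounds hold for all large $k$.

Fix a level $d$ and $\theta>1$. At each of the $2^d$ left endpoints $r$ of level $d$, (3.9) gives $P(S_r>\theta c_r)=k^{-\theta^2+o(1)}$. This is summable, so almost surely $S_r\le\theta c_r$ at all these endpoints for large $k$. Every integer $n\in[N,2N)$ is reached from such an endpoint $r\le n$ by adding at most one interval of each level $j=d+1,\dots,k$. Since $c_n$ is increasing for large $n$ and $k^2\log k=o(c_N)$,

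$$\limsup_{n\to\infty}S_n/c_n\le\theta+C\sum_{j>d}(j2^{-j})^{1/2}\quad\text{a.s.},$$

with $C$ independent of $d$. Letting $d\to\infty$ and $\theta\downarrow1$ proves (3.10). ∎
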